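# Continuous And Discrete-Time On-line Learning: What Remains of the Dual Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth and Jagota observed that the pair of dual norms in a relative loss bound disappears as the step size goes to zero. We determine how far this observation extends when the dimension is not fixed. The losses are linear, the gradients lie in the unit ball of a Banach space $X$, the comparators lie in the dual unit ball, and time runs from 0 to 1.

If $X$ is an Asplund space, a discrete-time algorithm that chooses its own step sizes achieves arbitrarily small regret, with finitely many steps on every stream. Otherwise no causal algorithm whose weights are right-continuous with left limits in norm has smaller worst-case regret than the zero vector. In the Asplund case the optimal number of steps, counted by an ordinal and taken over all accuracies, is exactly the weak\* dentability index of $X$.

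Within the same class of algorithms, continuous-time mirror descent succeeds exactly when $X$ has an equivalent Fréchet smooth norm. An example of Haydon then gives a non-separable space in which continuous-time learning is possible but every link function fails.

## 1 Introduction

This paper asks how much of the geometry of an on-line learning problem survives the passage from discrete time (DT) to continuous time (CT).

Warmuth and Jagota [WJ97] analyze gradient descent with a link function, now called mirror descent, in $\mathbf R^n$. Their DT bound on the relative loss, or *regret*, has two terms. The first is a distance divided by the learning rate $\eta$. The second is caused by the step size $h$, and it brings in a pair of dual norms. In CT only the first term remains, and it tends to zero as $\eta$ grows. Similar decompositions were later developed by Sorin [Sor09] and by Kwon and Mertikopoulos [KM17].

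This suggests that every pair of dual norms becomes learnable if the steps are small enough. In a fixed finite dimension this is true. We give the exact answer for arbitrary pairs of dual norms.

Our model is as follows. Let $X\ne\{0\}$ be a real Banach space with dual $X^*$, and let $B_X$ and $B_{X^*}$ be the closed unit balls. A *stream* is a Bochner measurable map $g:[0,1]\to B_X$. A weight vector $w\in X^*$ has loss $\langle w,g_t\rangle$ at time $t$. (We reserve $\omega$ for the first infinite ordinal.) The regret of a trajectory $(w_t)$ is

$$
\sup_{u\in B_{X^*}}\int_0^1\langle w_t-u,g_t\rangle\,dt=\int_0^1\langle w_t,g_t\rangle\,dt+\|\theta_1\|,\qquad\text{where }\ \theta_t=-\int_0^tg_s\,ds. \tag{1}
$$

The regret of an algorithm is the supremum of (1) over all streams. Always playing $w_t=0$ gives regret 1.

A *CT algorithm* assigns to each stream a trajectory $w:[0,1]\to X^*$ with two properties:

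- $w_t$ depends only on the restriction of $g$ to $[0,t)$;
- $t\mapsto w_t$ is right-continuous and has left limits in the norm of $X^*$.

Each such trajectory is bounded. We assume no continuity with respect to the stream.

A *DT algorithm* proceeds in trials, starting at $t_0=0$. At time $t_k$ it uses the past of the stream to choose a weight $w^k$ and a step size $h_k\in(0,1-t_k]$. It holds this weight until $t_{k+1}=t_k+h_k$. On every stream it must reach time 1 after finitely many trials. Every DT algorithm is thus a CT algorithm with piecewise constant trajectories.

Table 1 summarizes our characterizations. Recall that $X$ is an *Asplund space* if each of its separable subspaces has a separable dual.

**Table 1: When the regret can be made arbitrarily small.**

| Algorithms | Necessary and sufficient condition on $X$ | Source |
|---|---|---|
| DT, fixed step size | super-reflexive | known, see below |
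| CT, based on link functions | has an equivalent Fréchet smooth norm | Theorem 7 |
| all DT algorithms, or all CT algorithms | Asplund | Corollary 5 |

Each condition is strictly weaker than the one above it. The space $c_0$ satisfies the second but not the first. A space constructed by Haydon [Hay90] satisfies the third but not the second. The spaces $\ell_1$ and $C[0,1]$ satisfy none, and there the optimal regret is exactly 1. We also determine how many trials are needed (Theorem 6), and we give the corresponding dichotomy for binary concept classes (Corollary 9).

The case $X=\ell_1$ shows what can go wrong in the limit $h\to0$. Take the bounded exponentiated gradient link considered in [WJ97], rescaled to $(-1,1)$, with one learning rate per coordinate: $w_t[i]=\tanh(\eta_i\theta_t[i])$. Its regret is

$$
\sum_i\Big(|\theta_1[i]|-\frac1{\eta_i}\ln\cosh(\eta_i\theta_1[i])\Big)\le\ln 2\sum_i\frac1{\eta_i},
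$$

which can be made as small as we like. On each fixed stream, the regret of the Euler discretization converges to that of this flow as $h\to0$, by dominated convergence. Nevertheless, Theorem 4 shows that every DT algorithm has regret at least 1, however it adapts its steps. The flow is continuous in each coordinate but not in norm, and its bound cannot be transferred to discrete time.

The closest earlier results concern a fixed step size. Sridharan and Tewari [ST10] and Srebro, Sridharan and Tewari [SST11] show that the regret is then governed by martingale type, which is non-trivial exactly in super-reflexive spaces [Pis75]. They also show that mirror descent is *universal* in that model: some link function is always nearly optimal. We show that freedom in the step size enlarges the class of learnable spaces, and that universality fails in CT. Deville and Matheron [DM07] characterize the Radon–Nikodým property and super-reflexivity by a different game, in which one player uses slices to force a sequence of points to converge.

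Our algorithm builds on several known ideas. Predicting so that each mistake lowers the rank of a version space is due to Littlestone [Lit88], and ordinal ranks are used for this purpose in [BHM+21]. Turning such a predictor into a pool of experts is due to Ben-David, Pál and Shalev-Shwartz [BPS09]. Counting down with ordinals appears in [FS93].

The new difficulty is circular. More experts require smaller steps, and smaller steps create more experts, so the algorithm may never reach time 1. We break the circle by making each new expert wait, for a time read off from the Cantor normal form of its parent's rank.

## 2 Properties of slices and ranks

A *slice* of $K\subseteq X^*$ is a non-empty set $\{u\in K:\langle u,x\rangle>a\}$, where $x\in X$ and $a\in\mathbf R$. Fix $\varepsilon>0$ and let $K_0=B_{X^*}$. Obtain $K_{\alpha+1}$ from $K_\alpha$ by removing all of its slices of norm diameter less than $\varepsilon$. At limit ordinals take intersections. Every $K_\alpha$ is convex and weak\* compact.

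Let $\mathrm{Dz}(X,\varepsilon)$ be the least $\alpha$ with $K_\alpha=\emptyset$, if there is one. The *weak\* dentability index* is $\mathrm{Dz}(X)=\sup_{\varepsilon>0}\mathrm{Dz}(X,\varepsilon)$. We use the following known facts.

(i) $X$ is Asplund if and only if $\mathrm{Dz}(X,\varepsilon)$ exists for all $\varepsilon>0$. In that case $\mathrm{Dz}(X)=\omega^\xi$ for some ordinal $\xi$, and $\mathrm{Dz}(X)$ is an isomorphic invariant (see [Lan06, HLP09]).

(ii) $\mathrm{Dz}(X)\le\omega$ if and only if $X$ is super-reflexive [Lan95].

(iii) $\mathrm{Dz}(C[0,\omega^{\omega^\alpha}])=\omega^{1+\alpha+1}$ for every countable ordinal $\alpha$ [HLP09].

Now let $X$ be Asplund, and let $V\subseteq K_0$ be non-empty, convex and weak\* compact. By compactness, the first ordinal $\alpha$ with $V\cap K_\alpha=\emptyset$ is a successor. So there is a largest $\alpha$ with $V\cap K_\alpha\neq\emptyset$, which we call the *rank* $\rho(V)$. In particular $\mathrm{Dz}(X,\varepsilon)=\rho(K_0)+1$.

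Fix a *center* $c(V)\in V\cap K_{\rho(V)}$. The *cut* of $V$ by $x\in B_X$ is

$$
V[x]=\{u\in V:\langle c(V)-u,x\rangle\ge2\varepsilon\}.
$$

It consists of the comparators in $V$ that beat the center by at least $2\varepsilon$ on the gradient $x$. The next lemma uses the standard midpoint argument for slices.

**Lemma 1** *If $V[x]\ne\emptyset$, then $\rho(V[x])<\rho(V)$.*

**Proof** Let $\alpha=\rho(V)$ and suppose $u\in V[x]\cap K_\alpha$. The midpoint of $u$ and $c(V)$ lies in $V\cap K_\alpha$, so it is not in $K_{\alpha+1}$. It therefore lies in a slice of $K_\alpha$ of diameter less than $\varepsilon$. This slice also contains $u$ or $c(V)$. Hence $\|u-c(V)\|<2\varepsilon$, which contradicts $u\in V[x]$. ■

Every ordinal $\alpha>0$ has a unique Cantor normal form $\omega^{\beta_1}+\dots+\omega^{\beta_m}$ with $\beta_1\ge\dots\ge\beta_m$. Its *prefixes* are the ordinals $\pi_i=\omega^{\beta_1}+\dots+\omega^{\beta_i}$ for $1\le i\le m$. The ordinal 0 has no prefixes. The *level* of $\pi_i$ is its last exponent $\beta_i$. For $\alpha'<\alpha$, the *gate* from $\alpha$ to $\alpha'$ is the smallest prefix of $\alpha$ that exceeds $\alpha'$.

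**Lemma 2** *Let $\pi$ be the gate from $\alpha$ to $\alpha'$. Then $\alpha'<\pi\le\alpha$. Every prefix of $\alpha'$ is a prefix of $\alpha$ or has smaller level than $\pi$.*

**Proof** The inequalities hold by definition. Let $\pi=\pi_i$ and put $\pi_0=0$. Then $\pi_{i-1}\le\alpha'<\pi_{i-1}+\omega^{\beta_i}$, so $\alpha'=\pi_{i-1}+\zeta$ with $\zeta<\omega^{\beta_i}$. All exponents of $\zeta$ are smaller than $\beta_i$. Thus the normal form of $\alpha'$ is that of $\pi_{i-1}$ followed by that of $\zeta$. ■

## 3 Derivation of an update from the rank

Let $X$ be Asplund and $0<\varepsilon<1$. Let $\tau_0\le\varepsilon$ be a power of $1/2$. The algorithm maintains two finite objects.

- A list $P$ of distinct non-zero ordinals. If $\pi$ is the $s$-th entry, $s\ge1$, its *period* is $\tau(\pi)=\tau_02^{-s}$. After it has been listed, $\pi$ *opens* at every multiple of its period.
- A pool of *experts*. Each expert is a set $V$ as in Section 2, and it predicts with $c(V)$. An expert is either *active* or *waiting*.

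Initially $K_0$ is the only expert, it is active, and $P$ lists the prefixes of $\rho(K_0)$.

Time is divided into consecutive *cells* $I_1,I_2,\dots$. A cell has length $\tau_02^{-|P|}$, where $|P|$ is the length of the list when the cell begins. Cell $I_j$ is processed as follows.

1. **Predict.** Divide $I_j$ into $m_j=\lceil2j/\varepsilon^2\rceil$ trials of equal length. Run a fresh copy of the exponentiated gradient (EG) algorithm over the active experts, and play the weighted average of their centers. The loss of $V$ in a trial is the pairing of $c(V)$ with the average gradient of that trial.
2. **Split.** Let $\bar g_j$ be the average gradient over $I_j$. Every active expert $V$ with $V[\bar g_j]\neq\emptyset$ creates the waiting expert $V[\bar g_j]$, and remains active itself. The new expert is assigned the gate from $\rho(V)$ to $\rho(V[\bar g_j])$. This is well defined by Lemma 1.
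3. **Activate.** Every waiting expert whose gate opens at the end of $I_j$ becomes active. This includes experts just created. The prefixes of their ranks are appended to $P$, unless they are already listed.

We record three properties of this construction.

First, $P$ contains all prefixes of the ranks of active experts. So a gate assigned at the end of a cell was already listed when that cell began.

Second, the cell lengths are non-increasing powers of $1/2$, so every cell is a dyadic interval. Its length divides the period of every entry listed when it begins. Hence entries open only at ends of cells.

Third, the pool at most doubles in each cell, so $N\le2^{j-1}$ experts are active in $I_j$. For losses in $[-1,1]$, EG with a tuned learning rate has regret at most $\sqrt{2m\ln N}$ over $m$ trials [CL06, Theorem 2.2]. Since $\sqrt{2m_jj}\le\varepsilon m_j$, we get

$$
\int_{I_j}\langle w_t-c(V),g_t\rangle\,dt\le\varepsilon|I_j|\qquad\text{for every $V$ that is active during } I_j. \tag{2}
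$$

## 4 Relative Loss Bounds and Matching Lower Bounds

The number of trials may depend on the stream, so we measure it by an ordinal. A DT algorithm has *step bound* $\alpha$ if before each trial it can announce an ordinal less than $\alpha$, depending only on the past, so that the announcements strictly decrease. For finite $\alpha$ this means that there are at most $\alpha$ trials.

**Theorem 3** *Let $X$ be Asplund and $0<\varepsilon<1$. For the algorithm of Section 3:*

- *it reaches time 1 on every stream, and has step bound $\mathrm{Dz}(X,\varepsilon)\cdot m$ for some integer $m$ that depends only on $X$ and $\varepsilon$;*
- *its weights lie in $B_{X^*}$, and its regret is at most $5\varepsilon$.*

**Proof** Before a trial that starts at time $t$, announce

$$
A=\omega^{\lambda_1}n_1+\dots+\omega^{\lambda_r}n_r+n_0 .
$$

Here $\lambda_1>\dots>\lambda_r$ are the positive levels that occur in $P$. For $i\geq1$, the integer $n_i$ is the total number of openings in $(t,1]$ of the entries of level $\lambda_i$. The integer $n_0$ is the number of trials that would follow the current one if $P$ never changed again. It is finite and known, since the remaining cells would have equal lengths and $m_j$ depends only on $j$.

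We compare two consecutive announcements.

Suppose that no entry of positive level opens at the end of the trial. Then any expert that becomes active has a gate of level 0. By Lemma 2 it adds nothing to $P$. So $n_1,\dots,n_r$ are unchanged and $n_0$ drops by one.

Otherwise, let $\lambda>0$ be the highest level of an entry that opens. By Lemma 2 all new entries have level less than $\lambda$. So the coefficient of $\omega^\lambda$ drops, and the coefficients of higher powers are unchanged.

In both cases $A$ decreases, so there are finitely many trials. Let $\gamma$ be the leading exponent of $\rho(K_0)$, with $\gamma=0$ if $\rho(K_0)=0$. The first announcement is less than $\omega^\gamma m$ for some integer $m$. Since $\omega^\gamma\le\mathrm{Dz}(X,\varepsilon)$, the first claim follows.

The weights are convex combinations of centers, so they lie in $B_{X^*}$. To bound the regret, fix $u\in B_{X^*}$. We follow a chain of experts $V_0=K_0,V_1,\dots$ that all contain $u$.

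Suppose $V_i$ has just become active. Call the subsequent cells *good* for as long as $\langle c(V_i)-u,\bar g_j\rangle<2\varepsilon$. By (2), the regret against $u$ in a good cell is at most $3\varepsilon|I_j|$.

If the inequality fails, let $I_j$ be the first cell where it does. Then $u\in V_{i+1}:=V_i[\bar g_j]$. Let $\sigma_i$ be the gate assigned to $V_{i+1}$. Call the time from the start of $I_j$ until the activation of $V_{i+1}$ *bad*. The cell $I_j$ lies between two consecutive multiples of $\tau(\sigma_i)$, and $V_{i+1}$ is activated at the later one. So this bad stretch has length at most $\tau(\sigma_i)$.

By Lemma 2 we have $\sigma_{i+1}\le\rho(V_{i+1})<\sigma_i$. The gates along the chain are therefore distinct entries of $P$, and the total bad time is at most $\sum_{s\ge1}\tau_02^{-s}\le\varepsilon$. Since always $\langle w_t-u,g_t\rangle\le2$, the regret against $u$ is at most $3\varepsilon+2\varepsilon$. ■

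The bound extends in two directions considered in [WJ97]. For convex losses $L_t$ whose gradients lie in $B_X$ and are measurable in $t$, feed the algorithm $g_t=\nabla L_t(w_t)$. For an unbounded horizon, restart at each integer time with $\varepsilon$ halved. The regret is then at most $10\varepsilon$ at all times, since a partial interval can be padded with zero gradients.

We turn to the converse. To cover linear regression as well, we let the stream consist of examples $(x_t,y_t)\in B_X\times[-1,1]$. CT algorithms are defined as before. An algorithm for linear losses is the special case that takes $g_t=x_t$ and ignores the labels.

**Theorem 4** *Suppose $X$ is not Asplund, and let $0<\delta<1/4$. For every CT algorithm there are a comparator $u\in B_{X^*}$ and a stream of examples with finitely many constant pieces such that:*

- *for the linear loss, $\int_0^1\langle w_t-u,x_t\rangle\,dt\ge1-3\delta$;*
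- *for the square loss, $\int_0^1(\langle w_t,x_t\rangle-y_t)^2dt\ge(1-4\delta)^2$, while $\int_0^1(\langle u,x_t\rangle-y_t)^2dt\le\delta^2$.*

**Proof** Let $Y\subseteq X$ be a separable subspace with non-separable dual, and let $Q$ be a countable dense subset of $B_Y$. A *simple history* is a step function on $[0,t)$, with $t\in[0,1)$ rational, that has finitely many rational breakpoints, instances in $Q$ and rational labels. Each simple history determines a weight $w_t$.

There are countably many simple histories. The restrictions of their weights to $Y$ therefore lie in a proper closed subspace of $Y^*$. By Riesz's lemma, some $u\in Y^*$ of norm 1 has distance greater than $1-\delta$ from all of them. Extend $u$ to $X$ with the same norm.

We build the stream in stages, starting at $t_0=0$. Suppose a simple history on $[0,t_k)$ has been fixed. Choose $x^k\in Q$ with

$$
\langle w_{t_k}-u,x^k\rangle>1-\delta ,
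$$

and a rational $y^k\in[-1,1]$ within $\delta$ of $\langle u,x^k\rangle$. Consider the trajectory obtained by presenting $(x^k,y^k)$ from time $t_k$ on, and put

$$
e_k(t)=\langle w_t-u,x^k\rangle-(1-2\delta).
$$

If $e_k\ge0$ on $[t_k,1)$, keep this example until $t_{k+1}=1$ and stop.

Otherwise let $s=\inf\{t\in[t_k,1):e_k(t)<0\}$. By right-continuity, $s>t_k$, and there are rational times in $[s,1)$ arbitrarily close to $s$ at which $e_k<0$. Since $e_k$ is bounded, one of these times $t_{k+1}$ satisfies

$$
\int_{t_k}^{t_{k+1}}e_k(t)\,dt\ge-\delta2^{-k-1}. \tag{3}
$$

Keep $(x^k,y^k)$ on $[t_k,t_{k+1})$. The history is again simple. Since $e_k(t_k)>\delta$ and $e_k(t_{k+1})<0$, we have $\|w_{t_{k+1}}-w_{t_k}\|>\delta$.

Suppose that the construction never stops. Complete the stream with zeros from time $t_*=\lim t_k$ on. By causality, the algorithm produces the same weights $w_{t_k}$ on this stream. Its trajectory then has no left limit at $t_*$, a contradiction.

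So there are finitely many stages, and (3) holds for each of them. Summing (3) gives the first claim. Since $|y_t-\langle u,x_t\rangle|\le\delta$, we also get $\int_0^1(\langle w_t,x_t\rangle-y_t)\,dt\ge1-4\delta$. The second claim follows by the Cauchy–Schwarz inequality. ■

**Corollary 5** *The following are equivalent:*

- *$X$ is Asplund;*
- *for every $\varepsilon>0$, some DT algorithm has regret at most $\varepsilon$;*
- *for every $\varepsilon>0$, some CT algorithm with norm-continuous trajectories has regret at most $\varepsilon$;*
- *some CT algorithm has regret less than 1.*

**Proof** If $X$ is Asplund, Theorem 3 gives the second statement. For the third, modify that algorithm so that at the start of trial $k\ge1$ it moves linearly from $w^{k-1}$ to $w^k$, taking time $\min(h_k,\varepsilon2^{-k})$. This adds at most $2\varepsilon$ to the regret. Each of these two statements implies the fourth, and the fourth implies the first by Theorem 4. ■

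We now show that the step bound of Theorem 3 is optimal, once all accuracies are taken into account. Let $S(X,\varepsilon)$ be the least step bound of a DT algorithm with regret at most $\varepsilon$.

**Theorem 6** *If $X$ is Asplund, then $S(X,\varepsilon/3)\ge\mathrm{Dz}(X,\varepsilon)$ for every $\varepsilon>0$, and*

$$
\sup_{\varepsilon>0}S(X,\varepsilon)=\mathrm{Dz}(X).
$$

**Proof** Consider a DT algorithm with step bound $\alpha<\mathrm{Dz}(X,\varepsilon)$, and let $a_0>a_1>\cdots$ be its announcements. We answer trial $k$ with a constant gradient $g^k$. Put $\kappa=5\varepsilon/12$ and

$$
r_k(u)=\frac{\varepsilon}{12}+\sum_{i<k}h_i\big(\langle w^i-u,g^i\rangle-\kappa\big).
$$

We maintain that, before trial $k$, the function $r_k$ is positive somewhere on $K_{a_k+1}$. This holds for $k=0$, because $a_0+1\le\alpha$ and $K_\alpha\ne\emptyset$.

Assume it holds for $k$. Then $\{u\in K_{a_k}:r_k(u)>0\}$ is a slice of $K_{a_k}$ that meets $K_{a_k+1}$. Its diameter is therefore at least $\varepsilon>2\kappa$, and so it contains a point $u$ with $\|w^k-u\|>\kappa$. Choose $g^k\in B_X$ with $\langle w^k-u,g^k\rangle>\kappa$. Then $r_{k+1}(u)>0$.

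If another trial follows, then $u\in K_{a_k}\subseteq K_{a_{k+1}+1}$, so the property is maintained. If not, the step sizes sum to 1, and the regret against $u$ exceeds $\kappa-\varepsilon/12=\varepsilon/3$. This proves the first claim, and hence $\sup_\varepsilon S(X,\varepsilon)\ge\mathrm{Dz}(X)$.

For the reverse inequality write $\mathrm{Dz}(X)=\omega^\xi$, using fact (i). When $\varepsilon<1/2$ the ball $K_0$ has a non-empty cut, so $\mathrm{Dz}(X,\varepsilon)\ge2$ by Lemma 1. Thus $\xi\ge1$ and $\omega^\xi$ is a limit ordinal. Every $\mathrm{Dz}(X,\varepsilon)$ is a successor, so it is less than $\omega^\xi$. The ordinals below $\omega^\xi$ are closed under addition. Theorem 3 now gives $S(X,5\varepsilon)\le\mathrm{Dz}(X,\varepsilon)\cdot m<\omega^\xi$ for all $\varepsilon\in(0,1)$. ■

By fact (ii), the number of trials can be bounded in advance for every accuracy exactly when $X$ is super-reflexive. The theory for a fixed step size thus occupies the lowest level of this hierarchy.

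The next level contains $c_0$, which is isomorphic to $C[0,\omega]$ and so has index $\omega^2$ by fact (iii). There an algorithm can announce a budget of trials, provided it may revise the budget a bounded number of times. The number of revisions needed tends to infinity as $\varepsilon\to0$. Fact (iii) also shows that separable spaces occur at arbitrarily high countable levels.

## 5 Link Functions, Smooth Norms, and Concept Classes

For linear losses, the main CT update of [WJ97] is $w_t=f^{-1}(f(w_0)+\eta\theta_t)$, where the inverse link $f^{-1}$ is the gradient of a convex function. We allow a larger class of updates.

For $0<t\le1$, let $\Phi_t$ be a convex function on $\{\theta\in X:\|\theta\|<t\}$, and let $\Psi_t(\theta)\in X^*$ be a subgradient of $\Phi_t$ at $\theta$. A CT algorithm is *link-based* if, for some such family fixed in advance,

$$
w_t=\Psi_t(\theta_t)\qquad\text{whenever }\|\theta_t\|<t .
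$$

The link need not act component-wise, and it may change with time. The definition covers following the regularized leader under a preset schedule of regularizers, as in [KM17].

**Theorem 7** *Let $X$ be a Banach space.*

- *If $X$ has an equivalent norm that is Fréchet differentiable away from 0, then link-based CT algorithms with a fixed link achieve arbitrarily small regret.*
- *If some link-based CT algorithm has regret less than 1, then $X$ has such a norm.*

**Proof** The first part is the CT argument of [WJ97]. Let $|\cdot|$ be the smooth norm, scaled so that $|\cdot|\ge\|\cdot\|$, and let $\Phi(\theta)=\frac\eta2|\theta|^2$. A Fréchet differentiable convex function has a norm-continuous gradient, so $w_t=\nabla\Phi(\theta_t)$ is a CT algorithm. By the chain rule, (1) equals $\|\theta_1\|-\Phi(\theta_1)\le1/(2\eta)$.

For the second part let the regret be $r<1$. The zero stream shows that $r\ge0$. For $x$ in the open unit ball $U$ put

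$$
\varphi_t(x)=\frac{\Phi_t(tx)-\Phi_t(0)}t,\qquad v_t(x)=\Psi_t(tx).
$$

Then $v_t(x)$ is a subgradient of $\varphi_t$ at $x$. Moreover, $t\mapsto v_t(x)$ is the trajectory on the constant stream $-x$. We will obtain the norm from the time average of the $\varphi_t$.

*Step 1: for each $x\in U$, the map $v_t$ is norm-continuous at $x$ for all but countably many $t$.*

Suppose not. Every uncountable set of reals contains a strictly decreasing sequence. So there are $c>0$ and times $1=t_0>t_1>t_2>\cdots$ with the following property: for each $k\ge1$ there are arbitrarily small $z_k\in X$ with

$$
\|\Psi_{t_k}(t_kx+z_k)-\Psi_{t_k}(t_kx)\|>c .
$$

Choose them so that $\|z_k\|\le\frac12(1-\|x\|)\min(t_{k-1}-t_k,\,t_k-t_{k+1})$. Let $t_*=\lim t_k$ and $z_0=0$. Let $z(t)$ vanish on $[0,t_*]$, equal $z_k$ at $t_k$, and be linear in between.

The derivative of $z$ has norm at most $1-\|x\|$. So $g=-x-\dot z$ is a stream, and on it $\theta_t=tx+z(t)$. This stream and the constant stream $-x$ give the same weight at time $t_*$. Their weights differ by more than $c$ at every $t_k$ with $k\ge1$. This contradicts right-continuity at $t_*$.

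*Step 2: the maps $v_t$ are locally bounded on $U$, uniformly in $t$.*

Convexity gives $\langle v_t(0),x\rangle\le\varphi_t(x)\le\langle v_t(x),x\rangle$. Each trajectory is bounded. So the $\varphi_t$ are uniformly bounded below, and $\sup_t\varphi_t$ is finite on $U$. This supremum is convex and lower semicontinuous, being a supremum of continuous affine functions. By Baire's theorem it is locally bounded above. Hence the $\varphi_t$ are locally Lipschitz uniformly in $t$, which bounds their subgradients.

*Step 3: construction of the norm.*

Put

$$
\psi(x)=\int_0^1\varphi_t(x)\,dt,\qquad M(x)=\int_0^1v_t(x)\,dt .
$$

The first integrand is measurable, because $\varphi_t(x)=\lim_n\frac1n\sum_{i=1}^n\langle v_t(ix/n),x\rangle$. The function $\psi$ is convex, and $M(x)$ is a subgradient at $x$. By Steps 1 and 2 and dominated convergence, $M$ is norm-continuous. Thus $\psi$ is continuously Fréchet differentiable with gradient $M$.

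The regret bound on the constant stream $-x$ reads $\langle M(x),x\rangle\ge\|x\|-r$. The function $\chi(x)=\frac12(\psi(x)+\psi(-x))$ is therefore even, convex and $C^1$, with

$$
\chi\ge\chi(0)=0,\qquad\langle\nabla\chi(x),x\rangle\ge\|x\|-r .
$$

Fix $r<a<b<1$. For every unit vector $e$,

$$
\chi(be)\ge\chi(ae)+(b-a)\langle\nabla\chi(ae),e\rangle\ge\frac{(b-a)(a-r)}{a}=:2\mu>0 .
$$

So $\{\chi\le\mu\}$ is a symmetric convex neighborhood of 0 contained in $bB_X$, and its Minkowski functional is an equivalent norm. On its boundary, $\langle\nabla\chi(x),x\rangle\ge\chi(x)=\mu>0$. By the implicit function theorem, this norm is $C^1$ away from 0. ■

Every separable Asplund space has an equivalent Fréchet differentiable norm (see [DGZ93]), so link functions suffice in separable spaces. However, Haydon [Hay90] constructed an Asplund space that does not even have an equivalent Gâteaux differentiable norm (see also [Hay99]). Corollary 5 and Theorem 7 give the following.

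**Corollary 8** *There is a non-separable Banach space in which CT algorithms with continuous trajectories achieve arbitrarily small regret, while every link-based CT algorithm has regret at least 1.*

The algorithm of Section 3 also applies to classification. Let $H\subseteq\{-1,1\}^Z$ be a non-empty concept class. Take $X=\ell_1(Z)$, and restrict the comparators to $H$. An example $(z,y)$ has gradient $-ye_z$. For weights in $[-1,1]^Z$, the linear loss is then the absolute loss $|y-w[z]|$ minus one. With a fixed step size, the regret can be made arbitrarily small exactly when $H$ has finite Littlestone dimension [BPS09].

An *infinite Littlestone tree* [BHM+21] is a complete infinite binary tree whose nodes are labeled by instances. The two edges leaving each node are labeled $-1$ and $1$, and every finite path from the root must be consistent with a member of $H$. A class can have infinite Littlestone dimension without having such a tree.

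**Corollary 9** *If $H$ has no infinite Littlestone tree, then DT algorithms achieve arbitrarily small regret against $H$. Otherwise every DT algorithm has regret at least 1 against $H$.*

**Proof** Suppose there is such a tree. In trial $k$, present the instance $z$ at the current node with a label $y$ such that $y\,w^k[z]\le0$, and follow the edge $y$. The algorithm's loss is non-negative. The path is finite, so some member of $H$ has loss $-1$.

Suppose there is no such tree. Let $K_0$ now be the closure of $H$ in $\{-1,1\}^Z$, which is weak\* compact. We claim that every non-empty $C\subseteq K_0$ has an isolated point. If not, any finite labeling consistent with one member of $C$ is consistent with two, and these differ at some instance. Branching on such instances forever gives an infinite Littlestone tree, since $H$ and $K_0$ realize the same finite labelings.

Obtain $K_{\alpha+1}$ from $K_\alpha$ by removing one isolated point, and take intersections at limits. These sets are compact and eventually empty. Define ranks, centers and cuts of non-empty closed sets $V\subseteq K_0$ as in Section 2. Then $V\cap K_{\rho(V)}=\{c(V)\}$, and no cut of $V$ contains $c(V)$. So the conclusion of Lemma 1 holds. The proofs of termination and of the regret bound in Theorem 3 use only this conclusion and the inclusion $K_0\subseteq B_{X^*}$. ■

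## 6 Conclusion

We have determined what is left of a pair of dual norms when the step size is free. For regret bounds that are uniform over the unit ball, and trajectories that are right-continuous with left limits in norm, the optimal regret is 0 in Asplund spaces and 1 in all others. In an Asplund space the norms reappear in the number of trials, whose ordinal complexity is the weak\* dentability index. Link functions reach every separable Asplund space, but not every Asplund space.

These distinctions concern infinite dimensions, since every finite-dimensional space has index $\omega$. Our algorithm is also only information-theoretic, as it assumes access to centers and ranks. It remains open whether, in every separable Asplund space, some link function with adaptive Euler steps attains the optimal ordinal step complexity.
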